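# Residual U-statistics form an asymptotically complete class for testing many centred covariates in linear, Poisson and logistic regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A high-dimensional block of regression coefficients is often tested by fitting the null model and inserting the residuals into a U-statistic. We ask whether another kind of test can do better when the nuisance parameter is too complex to be estimated consistently. We treat Gaussian responses with known variance, Poisson responses with bounded means, and logistic responses. The nuisance effects are arbitrary, and local power is averaged over the direction of the tested coefficient. The tested covariates must be centred given the nuisance covariates and obey moment, spectral and dimension conditions; certain interactions in symmetric designs qualify.

We prove that every test has, to any prescribed accuracy and uniformly in the nuisance parameter, the asymptotic power function of a test built from a bounded number of such U-statistics. For Gaussian and Poisson responses, one statistic matches the smallest power of any given level-$\alpha$ test on every neighbourhood of nuisance values. Given the law of the tested covariates, tests and estimators of the null mean can then be converted into each other in polynomial time, with an exact relation between power and risk. For logistic responses, every single statistic can be almost powerless where a maximum of several is almost perfect. There the sharp detection threshold at small significance levels is determined by list estimation.

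*Some key words*: Complete class; Dense alternative; List estimation; Power envelope; U-statistic.

## 1. INTRODUCTION

In a study of gene-environment or gene-gene interactions, both the coefficients of interest and the main effects are numerous. Chen et al. (2023), extending Goeman et al. (2011) and Guo & Chen (2016), gave an inexpensive test for this situation. They fit the main effects by the lasso and compute a U-statistic from the residuals. Their theory requires sparse main effects and, for power, a sparse or weakly sparse pseudo parameter. Their simulations suggest that the method also works for dense main effects.

This raises a question about the whole strategy. If the main effects cannot be estimated consistently, residuals differ substantially from errors. A joint fit, a Bayes factor or a search over candidate null models might then find signals that every residual U-statistic misses. We would like to know whether this happens, with or without a limit on computation. Earlier work falls into three categories.

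Category 1: a nuisance parameter that is absent or consistently estimable. Goeman et al. (2006) proved local optimality on average of the quadratic score test, and Ingster et al. (2010) found detection boundaries for the global null. Choi et al. (1996) and Niu et al. (2024) give efficiency results for a finite-dimensional target. Yang et al. (2022) derive the local power of the statistic of Chen et al. (2023), and of an orthogonalized version, in sparse linear models.

Category 2: the power of particular statistics with an inconsistent fit. Wang & Janson (2022) calculate the power of several conditional randomization tests for one coefficient under proportional asymptotics. Katsevich & Ramdas (2022) express the power of a residual test through the prediction error of the fit that it uses. These results are the closest to ours, but the formulae concern specified statistics.

Category 3: optimality against a specified alternative. Katsevich & Ramdas (2022) also identify the most powerful conditional test against a point alternative. That test uses the true nuisance parameter.

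This paper describes all tests, without a model for the nuisance effects. Under the design assumptions of Section 3, we show that every test implicitly divides the subjects into a bounded number of strata. Its local average power can be reproduced from the U-statistics within and between these strata (Theorem 2).

For Gaussian and Poisson responses the strata can be turned into one vector of residuals. In a locally uniform sense, a test with noncentrality $ht$ at signal strength $h$ is then equivalent to an estimator that improves on the saturated fit by $t$ in mean squared error (Theorem 3). Both conversions take polynomial time, so computational barriers to fitting the main effects are also barriers to power. For logistic responses the equivalence fails, and the appropriate object is a short list of estimates (Theorem 4).

The proofs borrow several ideas. We expand the likelihood ratio in low-degree polynomials, as surveyed by Kunisky et al. (2019). The strata come from a weak regularity argument of the kind introduced by Frieze & Kannan (1999), and Diakonikolas et al. (2024) similarly extract a relevant subspace from queries to a function. We amplify success probabilities by reverse hypercontractivity (Mossel et al., 2013), which Liu et al. (2020) used for strong converses. Candidates are compared by data thinning (Neufeld et al., 2024). In the Gaussian case, the link between Fisher information and quadratic risk goes back to Brown (1971).

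The results have limitations. Unlike Chen et al. (2023), we require the tested covariates to be centred given the nuisance covariates, possibly after a sign transformation. Power is averaged over an isotropic Gaussian distribution for the tested coefficient. The number of strata and the degree of the running time grow as the accuracy increases, so the conversions are theoretical reductions and not practical algorithms.

For $a,a'\in\mathbb R^n$, write $\langle a,a'\rangle=n^{-1}\sum_i a_ia_i'$ and $\|a\|^2=\langle a,a\rangle$. The Euclidean and maximum norms are $|a|_2$ and $|a|_\infty$, and $[a]_B$ is $a$ with each coordinate clipped to $[-B,B]$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The variable $N$ is standard normal, with distribution function $\Phi$ and quantiles $z_{1-\alpha}$. Constants $C$ do not depend on $n$ and may change between lines.

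## 2. METHODS

We condition throughout on the nuisance covariates $z_1,\ldots,z_n$. Let $W$ have rows $w_i\in\mathbb R^{p_\beta}$. Given $W$, the responses are independent, with densities $\exp\{y_i\theta_i-b(\theta_i)\}$ relative to a base measure, where
$$
\theta_i=\eta_i+w_i^T\beta .
$$
The hypothesis is $H_0:\beta=0$. The nuisance vector $\eta$ is arbitrary; $\eta_i=z_i^T\gamma$ with $\gamma$ of any dimension is one example.

We consider the Gaussian, Poisson and logistic families, for which $b(\theta)$ is $\theta^2/2$, $e^\theta$ and $\log(1+e^\theta)$. Put
$$
\mu_i=b'(\eta_i),\qquad e=y-\mu,\qquad v(\mu)=\frac1n\sum_i b''(\eta_i).
$$
Thus $v(\mu)$ is the null risk of the saturated fit $\hat\mu=y$. In the Poisson case, all statements concern means bounded by a fixed, known constant $\mu_{\max}$.

A *test* is a measurable function $\phi(y,W)\in[0,1]$. A *rule* is a function of $y$, the nuisance covariates and auxiliary random numbers that does not use the observed $W$. An *estimator* is a rule with values in $\mathbb R^n$. A rule $r\in\mathbb R^n\setminus\{0\}$ is *regular* if $n^{-1}\sum_i r_i^4\le C\|r\|^4$. For such a rule define
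$$
\hat U_n(r)=\frac1n\sum_{i\ne j}r_ir_jw_i^Tw_j,\qquad
\hat R_n(r)=\frac1{n(n-1)}\sum_{i\ne j}r_i^2r_j^2(w_i^Tw_j)^2,
$$
and $T(r)=\hat U_n(r)/\{2\hat R_n(r)\}^{1/2}$, with $0/0=0$.

The *residual test* rejects when $T(r)>z_{1-\alpha}$. With lasso residuals, it is the one-sided form of the test of Chen et al. (2023). An *$L$-fold residual test* uses $L$ regular rules and rejects when $\max_lT(r^l)>z_{1-\alpha/L}$.

For a partition of the subjects into strata $S_1,\ldots,S_L$, possibly empty, define the table
$$
D_{lm}=\sum_{i\in S_l,\ j\in S_m,\ i\ne j}w_i^Tw_j. \tag{1}
$$
It is determined by the values of $\hat U_n$ at the indicators of the strata and of their pairwise unions.

Our conversion of a test into a residual test has three steps. First, run the test on simulated copies of $W$ and stratify the subjects by their influence on its output. Second, guess a constant residual in each stratum, and repeat both steps on slightly perturbed responses. Third, choose among the resulting fits using a small independent part of each response. The third step is unavailable for binary data.

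## 3. ASYMPTOTIC PROPERTIES

Let $K_{ij}=w_i^Tw_j$ for $i\ne j$ and $K_{ii}=0$. Define
$$
\Lambda_{ij}=E(K_{ij}^2),\qquad \Lambda=\frac{1}{n(n-1)}\sum_{i\ne j}\Lambda_{ij}>0,\qquad c=\frac1n\sum_iE|w_i|_2^2 .
$$

*Assumption 1.* Given the nuisance covariates, $w_1,\ldots,w_n$ are independent with mean zero.

*Assumption 2.* For each fixed $m$, $\sum_{i\ne j}E|K_{ij}|^m=O(n^2\Lambda^{m/2})$.

*Assumption 3.* We have $E\,{\rm tr}(K^4)=o(n^4\Lambda^2)$ and $\|(\Lambda_{ij}-\Lambda)_{i,j}\|_{\rm op}=o(n\Lambda)$.

*Assumption 4.* We have $\sum_iE(|w_i|_2^2-c)^2=o(n^2\Lambda)$ and $c\log n=o(n\Lambda^{1/2})$.

Assumption 3 excludes a few dominant directions and asks that subjects be comparable on average. For isotropic covariates, Assumptions 3 and 4 require $p_\beta\to\infty$ and $p_\beta\log^2n=o(n^2)$. Section 4 gives examples. None of the assumptions involves $\eta$.

Fix $\alpha\in(0,1)$ and $h>0$. Let $P_\mu$ be the law of $(y,W)$ under $H_0$. Let $Q_\mu$ be its law when $\beta$ is drawn independently of $W$ from
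$$
\beta\sim N(0,\tau I),\qquad \tau=\frac{2^{1/2}h}{n\Lambda^{1/2}} .
$$
We call the expectations $P_\mu\phi$ and $Q_\mu\phi$ the size and power of $\phi$ at $\mu$. For isotropic covariates, $n|\beta|_2^2/(2p_\beta)^{1/2}\to h$ in probability. This is the scale that separates the two cases of Theorem 3 in Chen et al. (2023). Write
$$
\Psi(t)=\Phi(ht-z_{1-\alpha}).
$$

**THEOREM 1.** *Let $r$ be a regular rule, in any of the three families.*

*(a) Under Assumptions 1–3, the residual test has size $\alpha+o(1)$, uniformly in $\mu$.*

*(b) Under Assumptions 1–4, its power is $Q_\mu\Psi(J)+o(1)$, uniformly in $\mu$, where $J=\langle r,e\rangle^2/\|r\|^2$.*

Theorem 1 needs no sample splitting, consistency or pseudo parameter. The next theorem shows that these U-statistics account for the power of every test.

**THEOREM 2.** *Suppose Assumptions 1–4 hold, in any of the three families. For each $\delta>0$ there is an integer $L$ such that the following holds for all large $n$. For every test $\phi$ there are a rule that partitions the subjects into $L$ strata, and a test $\psi$ that depends on $W$ only through the table (1), such that*
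$$
P_\mu\psi=P_\mu\phi,\qquad |Q_\mu\psi-Q_\mu\phi|\le\delta\qquad\text{for every }\mu .
$$

Neither $L$ nor the required sample size depends on $\phi$. The theorem preserves size and power as functions of the nuisance parameter, so it applies equally to minimax, Bayes and adaptive criteria.

To reduce the number of statistics to one, we compare procedures on neighbourhoods, as in local asymptotic minimax theory. Let $\mathcal B_\varepsilon(\mu)$ be the set of mean vectors within distance $\varepsilon$ of $\mu$. The distance is $\|\cdot\|$ for Gaussian responses and $|\cdot|_\infty$ otherwise.

A test *attains* $t\ge0$ on a set if its size is at most $\alpha$ and its power is at least $\Psi(t)$ throughout that set. A list of estimators *saves* $t$ at $\mu$ if
$$
P_\mu\Big(\min_l\|\hat\mu^l-\mu\|^2\Big)\le v(\mu)-t .
$$
A single estimator is a list of length one.

**THEOREM 3.** *Suppose Assumptions 1–4 hold and the responses are Gaussian or Poisson. Fix $\varepsilon,\delta\in(0,1)$. For all large $n$ the following hold, with constructions that do not depend on $\mu$ or $t\ge0$.*

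*(a) For every test there is an estimator that saves $t-\delta$ at $\mu$ whenever the test attains $t$ on $\mathcal B_\varepsilon(\mu)$.*

*(b) For every estimator there is a residual test with power at least $\Psi(t)-\delta$ at $\mu$ whenever the estimator saves $t$ throughout $\mathcal B_\varepsilon(\mu)$.*

*(c) For every test $\phi$ there is one regular rule $r$ such that*
$$
Q_\mu\{T(r)>z_{1-\alpha}\}\ \ge\ \inf_{\mu'\in\mathcal B_\varepsilon(\mu)}Q_{\mu'}\phi-\delta
$$
*at every $\mu$ for which $\phi$ has size at most $\alpha$ on $\mathcal B_\varepsilon(\mu)$.*

In this sense, fitting the null model and computing one U-statistic loses nothing. Moreover, the test in (c) has asymptotic size $\alpha$ at every $\mu$, even when $\phi$ is valid only near a particular nuisance model.

Binary responses behave differently.

**THEOREM 4.** *Suppose Assumptions 1–4 hold and the responses are logistic. Fix $\varepsilon,\delta\in(0,1)$ and an integer $L_0\ge1$.*

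*(a) There is an $L$ such that, for all large $n$, every test yields a list of $L$ estimators that saves $t-\delta$ at $\mu$ whenever the test attains $t$ on $\mathcal B_\varepsilon(\mu)$.*

*(b) There is an $L$, depending only on $(L_0,\varepsilon,\delta)$, such that, for all large $n$, every list of $L_0$ estimators yields an $L$-fold residual test with power at least*
$$
\Phi\{h(t-\delta)-z_{1-\alpha/L}\}-\delta
$$
*at $\mu$ whenever the list saves $t\ge0$ throughout $\mathcal B_\varepsilon(\mu)$.*

*(c) There are a value of $h$ and sets $\mathcal M_n$ with the following properties for large $n$. Some test has size at most $\alpha$ everywhere and power at least $1-\delta$ on $\bigcup_{\mu\in\mathcal M_n}\mathcal B_{1/4}(\mu)$. Every $L_0$-fold residual test has power at most $\alpha+\delta$ at some point of $\mathcal M_n$.*

The reason for (c) is that binary data cannot distinguish a fair coin from an outcome determined by balanced, unknown main effects. The first kind of subject is informative about $\beta$ and the second is not. No fit of the null model can tell which subjects to use, but a test can try several possibilities.

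The conversions are also computational reductions.

**PROPOSITION 1.** *Under the assumptions of the respective theorems, suppose that $c$ and the $\Lambda_{ij}$ are known and that $W$ can be simulated. The partition in Theorem 2, and the rules in Theorems 3 and 4(a)–(b), can be computed in a number of operations polynomial in $n$ and $p_\beta$. An operation is an arithmetic step, a random draw, an $n\times n$ eigendecomposition, or a call to the given test or estimator. The polynomial may depend on the fixed constants, including $\delta$.*

For example, suppose that no polynomial-time estimator saves $t-\delta$ throughout a class of Gaussian or Poisson means. Then no polynomial-time test attains $t$ on the $\varepsilon$-neighbourhood of that class.

We finally deduce power envelopes. For arbitrary nonempty classes $\mathcal M=\mathcal M_n$, put $\mathcal M^\varepsilon=\bigcup_{\mu\in\mathcal M}\mathcal B_\varepsilon(\mu)$. Let $\Pi_n(\mathcal M)$ be the supremum of $\inf_{\mu\in\mathcal M}Q_\mu\phi$ over tests of size at most $\alpha$ on $\mathcal M$. Let $I_L(\mathcal M)$ be the supremum of the amounts that a list of length $L$ can save throughout $\mathcal M$. Define the monotone limits
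$$
\Pi(\alpha,h)=\lim_{\varepsilon\downarrow0}\limsup_n\Pi_n(\mathcal M^\varepsilon),
$$
$$
\iota_1=\lim_{\varepsilon\downarrow0}\limsup_nI_1(\mathcal M^\varepsilon),\qquad
\iota_\infty=\lim_{\varepsilon\downarrow0}\lim_{L\to\infty}\limsup_nI_L(\mathcal M^\varepsilon).
$$

**COROLLARY 1.** *Suppose Assumptions 1–4 hold. For Gaussian and Poisson responses,*
$$
\Pi(\alpha,h)=\Phi(h\iota_1-z_{1-\alpha}).
$$
*For logistic responses, $\Pi(\alpha,h)\le\Phi(h\iota_\infty-z_{1-\alpha})$, and for each $\lambda>0$,*
$$
\lim_{\alpha\downarrow0}\Pi(\alpha,\lambda z_{1-\alpha})=
\begin{cases}0,&\lambda\iota_\infty<1,\\ 1,&\lambda\iota_\infty>1.\end{cases}
$$

We do not obtain a closed form for the logistic envelope at a fixed level.

## 4. EXAMPLES

*Independent covariates.* Let the $w_i$ be independent copies of a centred, uniformly sub-Gaussian vector, independent of the nuisance covariates. Suppose its covariance $\Sigma$ has eigenvalues bounded away from zero and infinity, and $p_\beta\to\infty$. Then $\Lambda_{ij}={\rm tr}(\Sigma^2)\asymp p_\beta$ for $i\ne j$. Assumption 2 follows by conditioning on $w_j$, and Assumption 3 follows from
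$$
E\,{\rm tr}(K^4)\le n^4{\rm tr}(\Sigma^4)+O(n^3\Lambda^2). \tag{2}
$$
Assumption 4 holds if $p_\beta\log^2n=o(n^2)$ and ${\rm var}(|w_1|_2^2)=o(np_\beta)$.

*Interactions.* Let the responses be Gaussian or logistic, and let the $z_i$ be independent copies of a vector $z$ having the same law as $-z$. Suppose $w_i=w(z_i)$ with $w$ even, and $\eta_i=f(z_i)$ with $f$ odd. This allows linear main effects of any dimension, but no intercept.

Draw independent uniform signs $\xi_i$ and put $\tilde z_i=\xi_iz_i$. When $\xi_i=-1$, replace $y_i$ by $-y_i$ in the Gaussian case and by $1-y_i$ in the logistic case. The new response has natural parameter
$$
f(\tilde z_i)+\xi_iw(\tilde z_i)^T\beta .
$$
The signs are independent of the $\tilde z_i$. Assumption 1 therefore holds given the $\tilde z_i$, and size and power are understood conditionally on them. Simulating $W$ only requires new signs. Hemerik et al. (2020) make a related use of sign changes.

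Let $z^{(1)},\ldots,z^{(m)}$ be independent standard normal coordinates of $z$, with $m\to\infty$. Let $w$ consist either of their pairwise products, or of their products with an independent coordinate taking the values $\pm1$. Put $k_{ij}=w(\tilde z_i)^Tw(\tilde z_j)/p_\beta^{1/2}$. All moments of $k_{ij}$ are bounded, by Gaussian hypercontractivity, and (2) holds with $\Sigma=I$.

By the central limit theorem, $k_{12}^2,k_{23}^2,k_{34}^2,k_{41}^2$ converge jointly to independent variables with mean one. Hence the off-diagonal matrix $H=(k_{ij}^2-1)$ has $E\,{\rm tr}(H^4)=o(n^4)$, and Assumptions 2 and 3 hold in probability. The variance of $|w|_2^2$ is $O(m^3)$ in the first case and $2m$ in the second. Assumption 4 thus holds in probability if $m\log n=o(n)$ and $m\log^2n=o(n^2)$, respectively.

Lasso residuals from a fit without an intercept change sign with $\xi_i$, so the transformation leaves $T$ unchanged. Provided these residuals are regular, Theorem 1(a) explains the correct size that Chen et al. (2023) observed with dense main effects.

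*Two envelopes.* For Gaussian means in a subspace of dimension $\kappa n+o(n)$, projection is minimax, and enlarging the class adds at most $\varepsilon^2$ to its risk. Hence $\iota_1=1-\kappa$.

For logistic means in $[a,1-a]^n$, with $0<a<1/2$, we have $\iota_1=\iota_\infty=4a^2(1-a)^2$. The estimator $y-2a(1-a)(2y-1)$ saves this amount. Conversely, under independent uniform priors on $\{a,1-a\}$, each posterior variance is $(1-2a)^2a(1-a)$. A list does not help, because the loss of each member, clipped to $[0,1]^n$, concentrates given $y$.

## APPENDIX

### Preliminary results

Let $v_0$ be a constant upper bound for $v(\mu)$. In the Poisson case we enlarge $\mu_{\max}$ when passing to neighbourhoods. Define
$$
\Delta(a)=\frac\tau2\,a^TKa,\qquad
\ell(a)=\exp\{\Delta(a)-h^2\|a\|^4/2\},\qquad
\ell_\Gamma(a)=\min\{\ell(a),\Gamma\}.
$$
Assumptions 1 and 3 give, uniformly in $a$ and $a'$,
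$$
E\{\Delta(a)\Delta(a')\}=\frac{\tau^2}2\sum_{i,j}a_ia_i'a_ja_j'\Lambda_{ij}
=h^2\langle a,a'\rangle^2+o(1)\,\frac1n\sum_i(a_ia_i')^2. \tag{A1}
$$

For a set $I$ of $2k$ indices, let $F_I$ be the sum of $\prod_{\{i,j\}}K_{ij}$ over all ways to divide $I$ into pairs. Put $V_0=1$ and
$$
V_k(a)=\tau^k\sum_{|I|=2k}F_I\prod_{i\in I}a_i .
$$
Since $F_I$ is linear in each $w_i$, $i\in I$, distinct $F_I$ are orthogonal. Define Hermite polynomials by $\exp(sx-s^2\sigma^2/2)=\sum_ks^kH_k(x;\sigma^2)/k!$.

**LEMMA A1.** *Under Assumptions 1–3, the following hold uniformly over vectors in $[-B,B]^n$, for fixed $B$, $m$ and $k$.*

*(i) The vector $\{\Delta(a^l)\}_{l\le m}$ differs by $o(1)$, in every joint moment and in bounded Lipschitz distance, from a centred normal vector with covariances $h^2\langle a^l,a^{l'}\rangle^2$.*

*(ii) We have $(\tau^2/2)\sum_{i,j}a_i^2a_j^2K_{ij}^2=h^2\|a\|^4+o_P(1)$.*

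*(iii) We have $V_k(a)-H_k\{\Delta(a);h^2\|a\|^4\}/k!\to0$ in $L^2$.*

*The bounded Lipschitz statement and (ii) also hold uniformly over vectors with $n^{-1}\sum_ia_i^4\le C$.*

*Proof.* Expand a moment of order $m$ as a sum over multigraphs with $m$ edges. By the arithmetic-geometric mean inequality and Assumption 2, a pattern with $j$ distinct vertices contributes $O(n^{j-m})$. A vertex of degree one makes the expectation zero. Only disjoint unions of cycles therefore matter.

Their expectations factor over the cycles. By the same counting bound, the requirement that the indices be distinct can then be dropped at a cost of $O(1/n)$. A cycle of length $j\ge3$ contributes a constant multiple of $\tau^jE\,{\rm tr}(A_1K\cdots A_jK)$, with bounded diagonal matrices $A_l$. In absolute value this is at most
$$
C\tau^jE(\|K\|_{\rm op}\|K\|_F^{j-1})=o(1),
$$
by the Cauchy–Schwarz inequality and Assumptions 2 and 3. Cycles of length two give the Gaussian moment formula with covariances (A1). Passing to subsequences on which the covariances converge proves (i).

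In (ii), the mean is given by (A1). Only edges that share a vertex contribute to the variance, which is $O(1/n)$.

For (iii), put $\sigma^2=h^2\|a\|^4$. Each term of $H_k-k!V_k$ involves fewer than $2k$ of the $w_i$, and so is orthogonal to $V_k$. Hence
$$
E(H_k-k!V_k)^2=E(H_k^2)-(k!)^2E(V_k^2).
$$
By (i), $E(H_k^2)=k!\sigma^{2k}+o(1)$. In $E(V_k^2)$, two pairings of the same set form a union of cycles. By the preceding calculation, only identical pairings contribute in the limit. Thus $E(V_k^2)=\sigma^{2k}/k!+o(1)$, which proves (iii).

A fourth-moment bound gives $\|a-[a]_B\|\le C/B$. By (A1), clipping then changes $\Delta(a)$ in $L^2$, and the sum in (ii) in $L^1$, by an amount that vanishes as $n\to\infty$ and then $B\to\infty$. ∎

Put $d=\tau c$, so that $d\log n\to0$. Let $P^d_\mu$ be the null law after adding independent $N(0,d)$ variables to the $\eta_i$. It is a mixture of laws $P_{\mu'}$, and the distance from $\mu'$ to $\mu$ tends to zero in probability, uniformly in $\mu$.

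Under $P^d_\mu$, the vector $y$ is independent of $W$, and the $e_i$ are independent with bounded moments of every order. Write $x=[e]_B$. Chebyshev's inequality gives, with probability tending to one,
$$
\|e\|^2=v(\mu)+o(1),\qquad \frac1n\sum_ie_i^4\le C,\qquad \|e-x\|\le C/B. \tag{A2}
$$

**LEMMA A2.** *Under Assumptions 1–4, for every $\delta>0$, all sufficiently large $\Gamma$, and then all sufficiently large $B$,*
$$
\limsup_n\,\sup_\mu P^d_\mu\left|\frac{dQ_\mu}{dP^d_\mu}-\ell_\Gamma(x)\right|\le\delta .
$$

*Proof.* Take any sequence of means and condition on $W$. Put $M=\tau(WW^T-cI)$ and $M^\circ=\tau K$. The assumptions give $\|M^\circ\|_F=O_P(1)$ and
$$
\kappa_n=d+\|M^\circ\|_{\rm op}+\Big(\sum_iM_{ii}^2\Big)^{1/2}=o_P(1).
$$
It suffices to work on events where the first quantity is bounded and the second tends to zero.

For $s\in[0,1]$, let $\theta\sim N(\eta,dI+sM)$. This covariance is a convex combination of $dI$ and $\tau WW^T$, and its norm is at most $\kappa_n$. Let $p_s$ be the resulting density of $y$. Then $p_0$ and $p_1$ correspond to $P^d_\mu$ and $Q_\mu$.

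Write $e^\theta=y-b'(\theta)$. Differentiating a Gaussian expectation in its covariance gives
$$
\partial_s\log p_s=E_s(S\mid y),\qquad
S=\frac12(e^\theta)^TM^\circ e^\theta+\frac12\sum_iM_{ii}\{(e_i^\theta)^2-b''(\theta_i)\}.
$$
Let $m_i=E\,b'(\eta_i+d^{1/2}N)$, $u=b'(\theta)-m$ and $\Delta_0=\Delta(y-m)$. Then
$$
S-\Delta_0=\frac12\sum_iM_{ii}\{(e_i^\theta)^2-b''(\theta_i)\}-(e^\theta)^TM^\circ u-\frac12u^TM^\circ u. \tag{A3}
$$

In all three families, $|b^{(j)}(\eta_i+\omega)|\le C\exp|\omega|$ for $j=2,3,4$. The first term of (A3) therefore has second moment $O(\kappa_n^2)$. Also $|E_su_i|\le C|M_{ii}|$.

For a normal vector with covariance $\Sigma$, the $L^4$ Poincaré inequality bounds the $L^4$ norm of $F-EF$ by $C\|\Sigma\|_{\rm op}^{1/2}$ times that of $|\nabla F|_2$ (Pisier, 1986). It shows that $(M^\circ u)_i$ has $L^4$ norm at most $C\kappa_n^{1/2}$ times the Euclidean norm of row $i$ of $M^\circ$. Consequently
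$$
\sum_iE_s\big[\{1+b''(\theta_i)^2\}(M^\circ u)_i^2\big]\le C\kappa_n\|M^\circ\|_F^2=o(1).
$$
This bounds the second moment of the second term of (A3). By the ordinary Poincaré inequality it also bounds the variance of the third.

The Gaussian covariance interpolation formula gives, for $i\ne j$,
$$
{\rm cov}_s(u_i,u_j)=sM_{ij}\{b''(\eta_i)b''(\eta_j)+O(\kappa_n^{1/2})\}.
$$
Set $\sigma_n^2=\frac12\sum_{i\ne j}M_{ij}^2b''(\eta_i)b''(\eta_j)$. Then $E_s(u^TM^\circ u)/2=s\sigma_n^2+o(1)$, and hence
$$
\sup_sE_s|S-\Delta_0+s\sigma_n^2|\to0 .
$$
Differentiating $p_s\exp(-s\Delta_0+s^2\sigma_n^2/2)$ in $s$ now gives, for each fixed $A$,
$$
\int_{|\Delta_0|\le A}\big|p_1\exp(-\Delta_0+\sigma_n^2/2)-p_0\big|
\le \exp(A+\sigma_n^2/2)\sup_sE_s|S-\Delta_0+s\sigma_n^2|\to0 .
$$

Remove the conditioning on $W$. By (A1) and (A2), $\Delta_0$ is tight and $\Delta_0-\Delta(e)=o_P(1)$ under $P^d_\mu$. Lemma A1(ii) gives $\sigma_n^2=h^2v(\mu)^2+o_P(1)$. Therefore $dQ_\mu/dP^d_\mu=\ell(e)+o_P(1)$.

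Along any subsequence on which $v(\mu)$ converges, this ratio has a possibly degenerate lognormal limit with mean one and log-variance at most $h^2v_0^2$. The ratio itself has mean one, so it is uniformly integrable. It is thus close in $L^1$ to $\ell_\Gamma(e)$ for large $\Gamma$, chosen independently of the sequence of means. Finally, (A1) and (A2) allow $e$ to be replaced by $x$ for large $B$. ∎

### Proof of Theorem 1

Normalize $r$ so that $\|r\|=1$, and condition on $y$ and $r$ under a null law. Lemma A1 gives $T(r)=\Delta(r)/h+o_P(1)$, with a standard normal limit uniformly in $r$. This proves (a).

By Lemma A2, the power is approximated by $P^d_\mu[1\{T(r)>z_{1-\alpha}\}\ell_\Gamma(x)]$. Conditionally, $T(r)$ and $\Delta(x)$ are asymptotically jointly normal, with variances $1$ and $h^2\|x\|^4$ and covariance $h\langle r,x\rangle^2$. For such a normal pair, the expectation without the cap $\Gamma$ equals $\Psi(\langle r,x\rangle^2)$. Taking $\Gamma$ and $B$ large gives
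$$
Q_\mu\{T(r)>z_{1-\alpha}\}=P^d_\mu\Psi(J)+o(1). \tag{A4}
$$
The conditional mean of $\ell_\Gamma(x)$ given $y$ is likewise close to one. Lemma A2 therefore shows that the laws of $y$ under $P^d_\mu$ and $Q_\mu$ are $o(1)$ apart in total variation. This proves (b). ∎

### Proof of Theorem 2

We obtain an error that is a fixed multiple of $\delta$, which is sufficient. Write $E_W$ for expectation over $W$ with $y$ held fixed. Let
$$
\mathcal X=\{a:\ |a|_\infty\le B,\ \|a\|^2\le v_0+1\}.
$$

*Polynomial approximation.* In the normal limit, the Hermite series of $\ell(a)$ converges in $L^2$, uniformly for $\|a\|^2\le v_0+1$. By Lemma A1 we can choose $\Gamma$ and $k_0$, and then $B$ as large as desired, so that Lemma A2 applies and, for large $n$,
$$
\sup_{a\in\mathcal X}E_W\Big|\ell_\Gamma(a)-\sum_{k=0}^{k_0}V_k(a)\Big|\le\delta. \tag{A5}
$$
We also take $\Gamma$ so large that the cap changes $\ell(a)$ by at most $\delta$ in $L^1$ in the normal limit.

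Call $I$ *good* if $\Lambda_{ij}\le R\Lambda$ for all $i,j\in I$. The factors in a pairing are independent, so
$$
E(F_I^2)\le\{(2k-1)!!\}^2\max_{i,j\in I}\Lambda_{ij}^k .
$$
By orthogonality and Assumption 2, the other sets contribute to $V_k(a)$ a term with second moment at most
$$
C\tau^{2k}n^{2k-2}\sum_{i,j}\Lambda_{ij}^{k+1}/(R\Lambda)\le C/R .
$$
Choose $R$ so that omitting these sets adds at most $\delta$ to (A5).

*A bounded tensor.* Define a symmetric array $A_k$ of order $2k$ as follows. If its indices are distinct and form a good set $I$, its entry is
$$
n^{2k}\tau^kE_W\{\phi(y,W)F_I\}/(2k)! .
$$
All other entries are zero. We use inner products that average over indices, as for vectors. The contribution of the good sets to $E_W\{\phi V_k(a)\}$ is then $\langle A_k,a^{\otimes2k}\rangle$. Since $E_W\phi^2\le1$, Bessel's inequality gives
$$
\|A_k\|^2\le\frac{(n\tau)^{2k}}{(2k)!}\max_{I\ {\rm good}}E(F_I^2)\le(2h^2R)^k .
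$$
This bound does not depend on $n$, $y$ or $\phi$.

Contracting the first index makes $A_k$ a linear map on $\mathbb R^n$. Stack these maps, for $1\le k\le k_0$, into a map $A$ with Hilbert–Schmidt norm at most a constant $C_1$.

Let $\hat A$ be obtained by replacing $E_W$ with an average over $n^{2k_0+1}$ simulated copies of $W$. Summing the variances of its entries shows that the expected squared Hilbert–Schmidt error is $O(1/n)$. For fixed $\kappa\in(0,1)$, the error is therefore at most $\kappa$ with probability $1-o(1)$, uniformly in $y$ and $\phi$. We work on this event.

*The strata.* At most $(C_1+1)^2/\kappa^2$ singular values of $\hat A$ exceed $\kappa$. Let $f$ range over the corresponding right singular vectors, with $\|f\|=1$; outside our event, retain no more than this number.

Form $f^\flat$ by setting coordinates with $|f_i|>1/\kappa$ to zero and rounding the others to multiples of $\kappa$. Then $n^{-1}\sum_i|f_i-f_i^\flat|\le2\kappa$. The strata are the joint level sets of the vectors $f^\flat$. Their number is bounded by a constant $L$.

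For $a\in\mathcal X$, let $\bar a\in\mathcal X$ be the vector of stratum averages. Since $\langle a-\bar a,f^\flat\rangle=0$, we have $|\langle a-\bar a,f\rangle|\le4B\kappa$. Treating the large singular values, the small singular values and $A-\hat A$ separately gives
$$
\|A(a-\bar a)\|\le\{4B(C_1+1)+2B\}\kappa .
$$
By symmetry and telescoping,
$$
|\langle A_k,a^{\otimes2k}-\bar a^{\otimes2k}\rangle|\le2k(v_0+1)^k\|A(a-\bar a)\| .
$$
For small enough $\kappa$, it follows that
$$
\sup_{a\in\mathcal X}\big|E_W[\phi\{\ell_\Gamma(a)-\ell_\Gamma(\bar a)\}]\big|\le5\delta .
$$
By (A2), $x\in\mathcal X$ with probability $1-o(1)$. Lemma A2 now gives
$$
\sup_\mu\big|Q_\mu\phi-P^d_\mu\{\phi\,\ell_\Gamma(\bar x)\}\big|\le6\delta+o(1). \tag{A6}
$$

*The test.* Fix $y$ and the partition, and rescale the table $D$ by $\tau/2$. Let $\tilde D$ be $D$ plus independent $N(0,\sigma^2)$ entries. Define
$$
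\psi=E\{E(\phi\mid\tilde D)\mid D\}.
$$
Then $E_W\psi=E_W\phi$, so the sizes are equal. As a Gaussian smoothing of a function with values in $[0,1]$, $\psi$ is Lipschitz in $D$ with constant at most $1/\sigma$.

The variable $\ell_\Gamma(\bar a)$ is a function $g(D)$ with a bounded Lipschitz constant. Since $E\{E(\phi\mid\tilde D)g(\tilde D)\}=E\{\phi g(\tilde D)\}$, a small fixed $\sigma$ gives
$$
|E_W\{(\psi-\phi)\ell_\Gamma(\bar a)\}|\le\delta .
$$

For every $a'$ that is constant on strata, $\langle a,a'\rangle=\langle\bar a,a'\rangle$. In the normal limit of Lemma A1, $\Delta(a)-\Delta(\bar a)$ is therefore independent of $D$ and has variance $h^2(\|a\|^4-\|\bar a\|^4)$. In that limit, $E\{\ell(a)\mid D\}=\ell(\bar a)$. Hence
$$
\big|E_W[\psi\{\ell_\Gamma(a)-\ell_\Gamma(\bar a)\}]\big|\le2\delta+o(1),
$$
uniformly in $a\in\mathcal X$. Apply the last two bounds with $a=x$, and use Lemma A2 for $\psi$ and (A6) for $\phi$. This gives $|Q_\mu\psi-Q_\mu\phi|\le10\delta+o(1)$, uniformly in $\mu$. ∎

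### From tests to estimators

Define the gain $G(\hat\mu,\mu)=v(\mu)-\|\hat\mu-\mu\|^2$, which is at most $v_0$. The function $v$ is Lipschitz. Hence, if $G(\hat\mu,\mu')\ge-2$ and $\|\mu-\mu'\|\le1$,
$$
G(\hat\mu,\mu)\ge G(\hat\mu,\mu')-C\|\mu-\mu'\|. \tag{A7}
$$
Assumptions 1–4 are in force in the next two lemmas.

**LEMMA A3.** *For $\varepsilon,\delta\in(0,1)$ there is $p_0>0$ such that, for large $n$, every test yields an estimator with*
$$
P^d_\mu\{G(\hat\mu,\mu)\ge t-\delta\}\ge p_0
$$
*whenever the test attains $t$ on $\mathcal B_\varepsilon(\mu)$.*

*Proof.* It suffices to treat $t\le v_0+1$, because the conclusion at $t=v_0+1$ shows that this value cannot be attained. Construct the strata with the right side of (A6) at most $p_1+o(1)$, where $p_1\in(0,1)$ is chosen below. We first show that
$$
P^d_\mu(\|\bar x\|^2\ge t-\delta/2)\ge p_1. \tag{A8}
$$
This is immediate if $t\le\delta/2$. Otherwise put $s=h(t-\delta/2)$ and $k=\exp(sz_{1-\alpha}-s^2/2)$, and use
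$$
\phi\,\ell_\Gamma(\bar x)\le k\phi+\{\ell_\Gamma(\bar x)-k\}_+ .
$$

The size condition gives $P^d_\mu\phi\le\alpha+o(1)$. By Jensen's inequality, $E\{\exp(uN-u^2/2)-k\}_+$ is nondecreasing in $u\ge0$. It is at most one, and at $u=s$ it equals $\Psi(t-\delta/2)-k\alpha$. Lemma A1 and (A6) therefore give
$$
\Psi(t)\le\Psi(t-\delta/2)+P^d_\mu(\|\bar x\|^2\ge t-\delta/2)+p_1+o(1).
$$
Choose $3p_1$ below the minimum of $\Psi(t)-\Psi(t-\delta/2)$ over $0\le t\le v_0+1$. This proves (A8).

Let $r$ be constant on each stratum, with values drawn independently and uniformly from a grid of mesh $\delta_1$ in $[-B,B]$. Set $\hat\mu=y-r$. With conditional probability bounded away from zero, $|r-\bar x|_\infty\le\delta_1$. On this event and (A2),
$$
G(\hat\mu,\mu)=v(\mu)-\|e-r\|^2\ge\|x\|^2-\|x-\bar x\|^2-C(\delta_1+1/B)-o(1),
$$
where $C$ does not depend on $B$. The first two terms on the right equal $\|\bar x\|^2$. Taking $B$ large and $\delta_1$ small completes the proof. ∎

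We use the following form of reverse hypercontractivity (Mossel et al., 2013, Corollary 1.9 and Theorem 1.14). Let $X$ have independent coordinates, each with finitely many values. Obtain $X^\rho$ by independently keeping each coordinate with probability $\rho<1$ and otherwise redrawing it. If the events $X\in\mathcal A$ and $X^\rho\in\mathcal A'$ both have probability at least $p$, then
$$
{\rm pr}(X\in\mathcal A,\ X^\rho\in\mathcal A')\ge p^{2/(1-\rho^{1/2})}. \tag{A9}
$$

Taking limits of sums of binary coordinates extends (A9) to two other pairs. One is a pair of standard normal vectors with coordinatewise correlation $\rho$, first for finite unions of rectangles and then by approximation. The other has independent $X_i\sim{\rm Poi}(\lambda_i)$ and $X_i^\rho={\rm Bin}(X_i,\rho)+{\rm Poi}\{(1-\rho)\lambda_i\}$.

**LEMMA A4.** *For $\varepsilon,\delta,p_0\in(0,1)$ there is an $L$, depending only on these numbers and $\mu_{\max}$, such that the following holds for large $n$. Every estimator $\hat\mu$ yields $L$ estimators, each calling $\hat\mu$ once, with this property: if $t\ge-1$ and*
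$$
P_{\mu'}\{G(\hat\mu,\mu')\ge t\}\ge p_0\quad\text{for all }\mu'\in\mathcal B_\varepsilon(\mu), \tag{A10}
$$
*then $\max_lG(\hat\mu^l,\mu)\ge t-\delta$ with probability at least $1-\delta$, under both $P_\mu$ and $P^d_\mu$. The same holds with $P^d_{\mu'}$ in (A10). For Gaussian and Poisson responses, the list can be combined into one estimator with the same guarantee.*

*Proof.* It suffices to prove the conclusion under $P_\mu$. The conclusion under $P^d_\mu$ follows by applying it with $\varepsilon/2$ and $\delta/2$ to the components of the mixture, and using (A7).

Fix a small $a>0$. We construct training responses $y'$, perturbed responses $\tilde y$ and, where possible, validation responses $y''$.

For Gaussian responses, take independent standard normal vectors $g,\tilde g$ and set
$$
y'=y+ag,\qquad y''=y-g/a,\qquad \tilde y=y'+a\tilde g .
$$
Given $\tilde\mu=\mu+ag+a\tilde g$, the vector $\tilde y$ follows the null model with mean $\tilde\mu$.

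For Poisson responses, set
$$
ay_i''\sim{\rm Bin}(y_i,a),\qquad y_i'=y_i-ay_i'',\qquad
\tilde y_i={\rm Bin}(y_i',1-a)+{\rm Poi}(a\mu_{\max}).
$$
Then $\tilde y$ follows the null model with $\tilde\mu_i=(1-a)^2\mu_i+a\mu_{\max}$.

For logistic responses, set $y'=y$. Obtain $\tilde y$ by replacing each coordinate with a fair coin with probability $2a$. Here $\tilde\mu_i=(1-2a)\mu_i+a$.

When (A10) is assumed under $P^d$, make the following changes. In the Gaussian case, add independent $N(0,d)$ noise. In the Poisson case, thin once more with retention probabilities $\min\{1,(1-a)\exp(d^{1/2}N_i)\}$. Since $d\log n\to0$, the resulting law is within $o(1)$ of the response law under $P^d_{(1-a)\tilde\mu}$. In the logistic case, the law of $\tilde y$ already equals the response law under $P^d_{\mu'}$ for some $\mu'$ with $|\mu'-\tilde\mu|_\infty\le d^{1/2}$.

In every case the relevant mean is within distance $Ca$ of $\mu$, with probability $1-o(1)$. Call a run successful if $G\{\hat\mu(\tilde y),\mu\}\ge t-\delta/2$. For small $a$, (A10) and (A7) show that success has probability at least $p_0/2$.

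The transition from $y'$ to $\tilde y$ is, in distribution, a transition $X\mapsto X^\rho$ covered by (A9), followed by further randomization. In the Gaussian case, standardization gives $\rho^2=(1+a^2)/(1+2a^2)$. In the Poisson case, take $\rho=1-a$ and split off a ${\rm Poi}\{a(1-a)\mu_i\}$ part of the added count. In the logistic case, take $\rho=1-a$ and then redraw with probability $a/(1-a)$ from a Bernoulli law with mean $1-a-(1-2a)\mu_i$. These factorizations depend on $\mu$, but they are used only in the analysis.

The values of $X^\rho$ for which the conditional success probability is at least $p_0/4$ form a set of probability at least $p_0/4$. Put
$$
p=\min(p_0,\delta)/4,\qquad \kappa=(p_0/4)\,p^{2/(1-\rho^{1/2})}.
$$
Let $\mathcal A$ be the set of $y'$ for which the conditional success probability is below $\kappa$. If $\mathcal A$ had probability at least $p$, then (A9) would give ${\rm pr}(\mathcal A,\text{ success})\ge\kappa$, a contradiction. Among $L$ conditionally independent runs given $y'$, one therefore succeeds with probability at least $1-p-(1-\kappa)^L$. This exceeds $1-\delta/2$ for a fixed large $L$.

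In the Gaussian and Poisson cases, $y''$ is independent of $y'$ and of all the runs. Its coordinates are independent, with means $\mu_i$ and bounded variances. Project each candidate onto a ball of large fixed radius about $y'$ in the norm $\|\cdot\|$. This ball contains $\mu$ with probability $1-o(1)$, in which case projection does not increase loss. For each projected candidate,
$$
\|\hat\mu^l-y''\|^2-\|\mu-y''\|^2=\|\hat\mu^l-\mu\|^2-2\langle\hat\mu^l-\mu,\,y''-\mu\rangle .
$$
The last term has conditional mean zero and variance $O(1/n)$. The candidate nearest to $y''$ thus has the smallest loss up to $o_P(1)$. ∎

### Proof of Theorem 3

Let $\delta_1>0$ be small.

(a) Apply Lemma A3, with radius $\varepsilon/2$, at each point of $\mathcal B_{\varepsilon/2}(\mu)$. Lemma A4 then gives one estimator with $G\ge t-2\delta_1$ with $P_\mu$-probability at least $1-\delta_1$.

Project this estimator onto a ball of large fixed radius about $y$. With probability $1-o(1)$ this does not increase its loss, and the loss is now always at most $(C+\|e\|)^2$. By the Cauchy–Schwarz inequality, the risk is at most $v(\mu)-t+C\delta_1^{1/2}$ for large $n$. This proves (a).

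(b) Since $G\le v_0$, an estimator that saves $t\ge0$ has $G\ge t-\delta_1$ with probability at least $\delta_1/(v_0+\delta_1)$. Lemma A4 gives an estimator $\hat\mu$ with $G\ge t-2\delta_1$ with $P^d_\mu$-probability at least $1-\delta_1$.

Put $r=[y-\hat\mu]_B$. Clipping is a contraction, so $\|r-e\|\le\|\hat\mu-\mu\|+\|x-e\|$. For large $B$, on the preceding event and (A2),
$$
2\langle r,e\rangle-\|r\|^2=\|e\|^2-\|r-e\|^2\ge t-C\delta_1. \tag{A11}
$$
If $\|r\|\ge\delta_1$, then $J$ is at least the left side of (A11), because $(\langle r,e\rangle-\|r\|^2)^2\ge0$. If $\|r\|<\delta_1$, replace $r$ by the vector of ones. In that case (A11) implies $t\le C\delta_1$, while $J\ge0$.

The resulting rule is regular and has $J\ge t-C\delta_1$ with probability at least $1-\delta_1-o(1)$. Equation (A4) proves (b).

(c) By Theorem 1, every residual test has power at least $\alpha-o(1)$, so only infima above $\alpha$ need attention. Suppose $\phi$ attains $t$ on $\mathcal B_\varepsilon(\mu)$. Part (a), with radius $\varepsilon/2$, gives an estimator that saves $t-\delta_1$ throughout $\mathcal B_{\varepsilon/2}(\mu)$. Apply (b) and the Lipschitz continuity of $\Psi$. Neither construction uses $\mu$ or $t$. ∎

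### Proof of Theorem 4

(a) Follow the proof of Theorem 3(a), retaining the whole list from Lemma A4.

(b) Let $\delta_1>0$ be small. A uniformly chosen member of the given list has $G\ge t-\delta_1$ with probability at least $\delta_1/\{L_0(v_0+\delta_1)\}$. Apply Lemma A4, whose list length does not involve $\alpha$ or $h$, and form a regular rule from each member as in (A11).

For fixed $\mu$, selecting the member with the largest gain is itself a rule, and its statistic is at most $\max_lT(r^l)$. Equation (A4), at level $\alpha/L$, gives the result.

(c) Divide the subjects into $m$ blocks of nearly equal size. Let $\mathcal M_n$ contain the vectors that equal $1/2$ on one block and take values in $\{1/n,1-1/n\}$ elsewhere. Let $r^j$ equal $y-1/2$ on block $j$ and zero elsewhere. These vectors are regular and orthogonal, with $\|r^j\|^2\to1/(4m)$. Set $h=4m^{3/2}$.

Suppose $\mu$ equals $1/2$ on block $j$. Throughout $\mathcal B_{1/4}(\mu)$ we have $\langle r^j,e\rangle\ge\|r^j\|^2/2$. The $m$-fold test based on $r^1,\ldots,r^m$ therefore has power at least
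$$
\Phi(m^{1/2}/4-z_{1-\alpha/m})-o(1),
$$
which exceeds $1-\delta/2$ for large fixed $m$. Multiplying this test by a factor $1-o(1)$ makes its size at most $\alpha$ everywhere.

Now draw $\mu$ uniformly from $\mathcal M_n$, and let $j$ be its special block. Under the mixture of the laws $P^d_\mu$, symmetry makes $y$ uniform on $\{0,1\}^n$ and independent of $j$. Moreover, $\|e-r^j\|\to0$ in probability. For any rule $r$, Bessel's inequality gives
$$
\frac hm\sum_{j=1}^m\frac{\langle r,r^j\rangle^2}{\|r\|^2}\le m^{-1/2}+o(1).
$$
Since $\Phi$ is 1-Lipschitz, (A4) and a union bound show that every $L_0$-fold residual test has average power at most $\alpha+L_0m^{-1/2}+o(1)$ over $\mathcal M_n$. Taking $m$ large proves (c). ∎

### Proofs of Proposition 1 and Corollary 1

The partition uses $n^{2k_0+1}$ simulations and calls to $\phi$, arrays with $O(n^{2k_0})$ entries, and one $n\times n$ eigendecomposition. Lemma A3 adds a bounded number of random choices. Lemma A4 repeats the resulting procedure a bounded number of times. Its perturbation, projection and selection steps, and the clipping in (A11), take $O(n)$ operations. This proves Proposition 1.

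For Gaussian and Poisson responses, Theorem 3(a)–(b) gives
$$
\Pi_n(\mathcal M^{2\varepsilon})\le\Psi\{I_1(\mathcal M^\varepsilon)\}+o(1),\qquad
\Pi_n(\mathcal M^\varepsilon)\ge\Psi\{I_1(\mathcal M^{2\varepsilon})\}-o(1).
$$
Here we use $I_1\ge0$, which follows from $\hat\mu=y$, and multiply the residual test by $1-o(1)$ to make its size at most $\alpha$. Taking limits proves the first formula of Corollary 1.

Theorem 4(a) gives the logistic upper bound in the same way, and hence the case $\lambda\iota_\infty<1$. If $\lambda\iota_\infty>1$, choose $t<\iota_\infty$ and a small $\delta$ with $\lambda(t-\delta)>1$. For some $\varepsilon$ and $L_0$, a list of length $L_0$ saves $t$ on $\mathcal M^{2\varepsilon}$ along a subsequence. Theorem 4(b) gives
$$
\Pi(\alpha,\lambda z_{1-\alpha})\ge\Phi\{\lambda(t-\delta)z_{1-\alpha}-z_{1-\alpha/L}\}-\delta,
$$
with $L$ independent of $\alpha$. As $\alpha\downarrow0$, $z_{1-\alpha/L}/z_{1-\alpha}\to1$, so the right side tends to $1-\delta$. Letting $\delta\downarrow0$ completes the proof. ∎
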